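# A Limit Theory of Mixture-of-Experts Models: Predicting the Depth Scaling Exponent from the Lip Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jia, Meng and Xu view a scaling law as the rate at which a network approaches its infinite-depth limit, and they leave mixture-of-experts models open. We study this rate for a weight-tied block that routes each of $M$ tokens to $k$ of $E$ experts, averaging over the router bias. Suppose that the joint Lip number of the block is at most $\lambda<1$, and put $s=M/\log_2(1/\lambda)$. Although every fixed routing contracts exponentially, the worst-case error follows a power law in depth. Its exponent $\alpha^*$ equals $1/s$ when $s\le1$, whatever the width and the number of experts. At $s=1$ the law changes. For two experts and $s\ge1$ we prove $e^{2(1-s)}\le\alpha^*\le e^{1-s}$, and $\ln(1/\alpha^*)\sim s$ as $s\to\infty$. For top-1 routing with any number of experts, $\ln(1/\alpha^*)$ lies between $s-1$ and $(1.82+o(1))s$. The upper bounds on the error use an entropy inequality across scales. The lower bounds come from a single network with affine experts, run on a single input.

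## 1 Introduction

The loss of large models often decays as a power of their size [1]. Simon et al. [2] asked for a theory that explains such laws and predicts their exponents a priori. Shu et al. [3] approach the question through the *limit architecture*, the infinite composition of a network's blocks, and the *Lip number*, a nonlinear spectral radius. They give exponential convergence in depth for Lip number below one. At Lip number one they give an upper bound of exponent $1/2$, under an error-bound assumption. They propose mixture-of-experts (MoE) models as a next step.

Hard routing changes the problem, because the block becomes discontinuous. A state close to a tie between experts turns a tiny trace of the past into a difference of order one. Contraction of the experts therefore does not say when the routing settles. We show that it does determine how rare slow settling must be. Our findings are three-fold.

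- **A universal power law.** If the joint Lip number is below one, the bias-averaged error at depth $L$ is $O(L^{-\alpha})$. The exponent is explicit and can be taken independent of the width and of the number of experts. Experts and scores need only be Lipschitz.
- **The exact exponent and a transition.** For $s\le1$ the optimal exponent is $1/s$. For every $s>1$ it is strictly smaller than $1/s$, because a network can then use its routing decisions to measure its own bias.
- **The law near criticality.** For two experts, $\alpha^*=2^{-(1+o(1))M/(1-\lambda)}$ as $\lambda\to1$. Under top-1 routing, additional experts change $\ln\alpha^*$ by an asymptotic factor below $1.82$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents the tools. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. All proofs are in the appendices. They use no theorem of [3].

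## 2 Related Work

### 2.1 Scaling Laws and Routed Models

Many derivations of scaling exponents start from a power law in the data, such as a covariance spectrum [4] or a distribution of skills [5]. In our setting the only random quantity is uniformly distributed, and the power law is produced by the dynamics.

Weight-tied MoE blocks are used in [6]. A bias that affects the selection of experts but not their gate weights is used in [7]. Huang et al. [8] observe that a looped MoE keeps switching experts between iterations.

### 2.2 Piecewise Contractions

Our blocks are piecewise contractions. Typical asymptotic periodicity of such maps has been studied in the plane [9] and on the interval [10]. In higher dimensions it was proved for topologically generic maps [11], and for almost every parameter under additional hypotheses [12]. Our subject is the rate of convergence.

The closest quantitative work is Chazelle's [13]. He treats piecewise linear maps built from rational stochastic matrices with an ergodicity condition. Outside a set of thresholds of measure $\varepsilon$, the preimages of the discontinuities stabilize after $O(\log(1/\varepsilon))$ steps. This gives polynomial tails with an exponent that depends on the system. Like him, we control the growth of the set of itineraries. We need no linear structure, and we obtain dimension-free exponents together with lower bounds.

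Three ingredients come from elsewhere. Counting words through their branching factors is standard in combinatorics on words [14]. Sliding-window entropy inequalities appear in multilevel diversity coding [15]. The refresh schedule in our lower bound is that of harmonic broadcasting [16].

## 3 Formulation and Modelling

### 3.1 Prerequisites

Let $D$ be a compact subset of a Banach space, holding the joint state of $M$ tokens. There are $E\ge2$ experts, and $1\le k<E$. Token $a$ gives expert $e$ the score $\varphi_{a,e}(x)+b_e$. Here $\varphi_{a,e}:D\to\mathbb R$ is Lipschitz, and the bias $b$ is uniform on $[0,1)^E$.

A *pattern* $\sigma$ assigns $k$ experts to each token. It is *allowed* at $(x,b)$ if, for each token, no unassigned expert has a higher score than an assigned one. Ties may be broken arbitrarily.

Each pattern defines a Lipschitz map $S_\sigma:D\to D$ that does not depend on $b$. This map may include attention, normalization, gate weights and residual connections. We call these data a *block* $\mathcal M$.

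An *orbit* for $b$ is a sequence
$$x_n=S_{\sigma_n}(x_{n-1}),\qquad \sigma_n\text{ allowed at }(x_{n-1},b),$$
and $\sigma_1\sigma_2\cdots$ is its *routing word*. For $w=\sigma_1\cdots\sigma_n$ put $S_w=S_{\sigma_n}\circ\dots\circ S_{\sigma_1}$. The *joint Lip number* is
$$\mathrm{Lip}(\mathcal M)=\lim_{n\to\infty}\max_{|w|=n}\|S_w\|_{\mathrm{Lip}}^{1/n}.$$
For a single map this is the Lip number used in [3].

We write $\log$ for the logarithm to base two. Given $0<\lambda<1$, set
$$\kappa=\log\frac1\lambda,\qquad s=\frac M\kappa,\qquad \gamma_j=\log\max_{0\le i\le k}\binom{j+1}{i},\qquad r_j=2^{M\gamma_j}.$$
The sequence $\gamma_j$ is nondecreasing, with $\gamma_0=0$, $\gamma_1=1$ and $\gamma_j\le\min\{j,\,k\log(j+1)\}$. Constants in $\lesssim$ may depend on the block and on fixed parameters, but not on depth, word length or $b$.

### 3.2 Limit Architecture and Scaling Exponent

A router can alternate between experts forever, so limits must be taken up to a period.

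**Definition 1 (Limit architecture).** The limit architecture exists at $b$ if every orbit $(x_n)$ satisfies $\|x_n-x_n^*\|\to0$ for some periodic orbit $(x_n^*)$. This periodic orbit is then unique.

**Definition 2 (Scaling exponent).** Let $e_L(b)$ be the supremum of $\|x_L-x_L^*\|$ over all orbits. If the limit architecture does not exist, set $e_L(b)=\operatorname{diam}D$. Define
$$\mathcal E(L)=\mathbb E\,e_L(b),\qquad \alpha^*=\inf_{\mathcal M}\ \liminf_{L\to\infty}\frac{-\log\mathcal E(L)}{\log L}.$$
The infimum is over all blocks with the given $M,k,E$ and with $\mathrm{Lip}(\mathcal M)\le\lambda$. Outer expectations are understood where needed.

For a Lipschitz loss, the mean architecture error is $O(\mathcal E(L))$. One may regard $b$ as a random parameter. One may also regard it as an offset that the input supplies to the router at every layer. Then $\mathcal E(L)$ controls a population error of one fixed network.

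## 4 Research Tools

In this section we assume
$$\operatorname{diam}S_w(D)\lesssim\lambda^{|w|}.\tag{1}$$
This holds for every $\lambda>\mathrm{Lip}(\mathcal M)$. The proofs are in Appendix A.

### 4.1 Routing Words and Near Ties

Let $Q_n=Q_n(b)$ be the dyadic cube of side $2^{-\lceil\kappa n\rceil}$ containing $b$. We call it a cube of *level* $n$. Let $W_n$ be the set of routing words of length $n$ that occur for some bias in $Q_n$, and put $N_n=|W_n|$. Every factor of length $m$ of a word in $W_n$ belongs to $W_m$.

Let $\Sigma_p(w)$ be the set of patterns allowed at some point of $S_w(D)\times Q_p$. If $v\sigma$ is a prefix of a word in $W_n$ and $p\le n$, then $\sigma\in\Sigma_p(v)$.

Fix $z\in D$ and a sufficiently large constant $C_1$. A word $w$ has a *tie of rank $j$ at level $n$* if, for some token $a$, there are $j+1$ experts whose scores $\varphi_{a,e}(S_wz)+b_e$ lie in an interval of length $C_1\lambda^n$. Such a tie is also a tie of every smaller rank at every smaller level.

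**Lemma 1.**

(i) If $|w|\ge p$ and $w$ has no tie of rank $j+1$ at level $p$, then $|\Sigma_p(w)|\le r_j$.

(ii) Fix $w$ and $p\le n$. In any cube of level $p$, the biases for which $w$ has a tie of rank $j$ at level $n$ meet a fraction $O(\lambda^{j(n-p)})$ of the subcubes of level $n$. The constant does not depend on $w$.

### 4.2 Moment Exponents

Let $Z_n$ count the words of $W_n$ that have a tie of rank one at level $n$. For $\alpha>0$ define
$$u(\alpha)=\limsup_{n}\frac{\log\mathbb EN_n^\alpha}{\alpha\kappa n},\qquad \zeta(\alpha)=\limsup_{n}\frac{\log\mathbb EZ_n^\alpha}{\alpha\kappa n}.$$
By Hölder's inequality, $u$ is nondecreasing and $\alpha\zeta(\alpha)$ is convex. Let $\Theta(b)$ be the number of infinite routing words for $b$.

**Lemma 2.** We have $\zeta\le u\le\max\{0,\zeta\}$. If $\zeta(\alpha)<0$, then the limit architecture exists almost surely, and
$$\mathbb P(\Theta>L)+\mathcal E(L)\lesssim L^{-\alpha}.$$

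It remains to find large $\alpha$ with $\zeta(\alpha)<0$. The following inequalities are the core of the paper.

**Proposition 3.**

(i) For $\beta\ge1$, we have $u(\beta)\le\max_{0\le j<E}(s\gamma_j-j/\beta)$.

(ii) For $0<\alpha\le1$, we have $\zeta(\alpha/2)\le u(\alpha)-\frac12$.

(iii) For $0<\alpha\le1$, integers $\Lambda\ge3$ and $1\le j<E$,
$$u(\alpha/\Lambda)\le\max\Big\{\big(1-\tfrac1\Lambda\big)u(\alpha)+\tfrac1\Lambda s\gamma_{j-1},\ \ u(\alpha)-j(\ln\Lambda-2)\Big\}.$$

Part (iii) expresses a dichotomy. Either a routing word has a stretch with little branching, or every long window of it repeats information about the bias. Both alternatives reduce the number of words.

## 5 The Limit Architecture and Its Rate of Approach

Put
$$U=\max_{0\le j<E}(s\gamma_j-j),\qquad c_{k,E}=\sum_{j=1}^{E-1}\frac{\gamma_j-\gamma_{j-1}}{j}.$$
Since $\gamma_j\le k\log(j+1)$, both quantities are bounded independently of $E$. For two experts and $s\ge1$ we have $U=s-1$ and $c_{1,2}=1$. For top-1 routing,
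$$c_{1,E}\le\sum_{j\ge1}\frac{\log(1+1/j)}{j}<1.82.$$

**Theorem 4.** Let $\mathrm{Lip}(\mathcal M)\le\lambda<1$. Then the limit architecture exists for almost every bias, and
$$\mathbb P(\Theta>L)+\mathcal E(L)\lesssim L^{-\alpha}\qquad\text{for every }0<\alpha<\alpha_0,$$
where one may take

(i) $\alpha_0=1/s$, if $s\le1$;

(ii) $\alpha_0=e^{-2U}$, if $s\ge1$;

(iii) $\alpha_0=\exp(-c_{k,E}\,s-C_k\,s/\ln s)$, if $s\ge s_k$.

The constants $C_k$ and $s_k$ depend only on $k$.

The proof is in Appendix B. As the proof of Lemma 2 shows, $\Theta$ bounds both the transient and the period of every routing word. These therefore have the same tail bound.

**Remark 1.** The hypothesis $\lambda<1$ is needed. Take $D=[-2,2]$ and an irrational $\theta\in(0,1)$. Let the experts be $x\mapsto x+\theta$ and $x\mapsto x+\theta-1$, clipped to $D$. Select the first when $x$ is below the difference of the two biases. Both experts are nonexpansive, but $x_n\equiv x_0+n\theta\pmod1$. Thus no bias has a limit architecture.

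## 6 Scaling Laws of Mixture-of-Experts Models

### 6.1 Power Laws Do Occur

**Theorem 5.** Let $\alpha_1=1/s$ for $s\le1$, and $\alpha_1=e^{1-s}$ for $s\ge1$. For every $\varepsilon>0$ there is a finite-dimensional block, with affine maps $S_\sigma$ of Lipschitz constant $\lambda$, for which
$$\mathcal E(L)\ge L^{-\alpha_1-\varepsilon}\qquad\text{for all large }L.$$
The bound holds for a single initial state, independent of $b$ and $L$. It also holds for the mean excess of a fixed $1$-Lipschitz loss over its limiting value.

The proof is in Appendix C. The following heuristic explains the exponent.

With probability about $2^{-\kappa n_0}$, the bias difference lies within $\lambda^{n_0}$ of a value built into the router. A decision made $n$ layers ago moves the scores by only $\lambda^n$. To read it, the network must cancel the bias to that precision. It can measure further digits of the bias, but a digit of size $\lambda^m$ has to be rewritten every $m$ layers.

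This upkeep consumes $\kappa\ln(n/n_0)$ of the $M$ routing bits in each layer. There remain $n(M-\kappa\ln(n/n_0))$ bits for a counter that delays convergence. The maximum over $n\ge n_0$ is $\kappa n_0/\alpha_1$, and it occurs at $n>n_0$ exactly when $s>1$.

### 6.2 The Overall Scaling Law

Theorems 4 and 5 together give the main result.

**Theorem 6.** Let $s=M/\log(1/\lambda)$.

(i) If $s\le1$, then $\alpha^*=1/s$ for all $k$ and $E$.

(ii) If $s\ge1$, then $e^{-2U}\le\alpha^*\le e^{1-s}$.

(iii) As $s\to\infty$, uniformly in $M$ and $E$,
$$s-1\le\ln(1/\alpha^*)\le c_{k,E}\,s+O_k(s/\ln s).$$
In particular, $\ln(1/\alpha^*)\sim s$ for two experts.

**Remark 2.** For almost every fixed bias, convergence is eventually exponential. The power law comes from rare biases with very long transients. Once $s>1+\ln2$, the worst-case exponent is below the value $1/2$ given in [3] for blocks without routing, even though all experts are strict contractions.

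## 7 Conclusions

Hard routing turns exponential contraction into a power law in depth. The optimal exponent can be predicted from the Lip number and the number of routed tokens. We have determined it exactly for $s\le1$, and to leading logarithmic order as $s\to\infty$ for two experts.

We have not found its exact value for $s>1$, nor the leading constant for $E\ge3$. The exponent is a worst-case guarantee, and the extremal routers are Lipschitz functions that we do not realize as finite networks. We have not tested how close trained routers come to this worst case.

## References

[1] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[2] J. Simon et al. There will be a scientific theory of deep learning. Preprint, 2026.

[3] J. Shu, J. Jia, D. Meng, Z. Xu. A limit theory of foundation models: a mathematical approach to understanding emergent intelligence and scaling laws. arXiv:2604.24037.

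[4] Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. PNAS 121, 2024.

[5] E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS, 2023.

[6] R. Csordás et al. MoEUT: mixture-of-experts universal Transformers. NeurIPS, 2024.

[7] L. Wang et al. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664.

[8] B. Huang et al. Towards looped models done right, Part I. arXiv:2610.23036.

[9] H. Bruin, J. Deane. Piecewise contractions are asymptotically periodic. Proc. AMS 137, 2009.

[10] A. Nogueira, B. Pires, R. Rosales. Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470.

[11] S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371.

[12] J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

[13] B. Chazelle. Toward a theory of Markov influence systems and their renormalization. arXiv:1802.01208.

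[14] J. Cassaigne. Complexité et facteurs spéciaux. Bull. Belg. Math. Soc. 4, 1997.

[15] J. Jiang, N. Marukala, T. Liu. Symmetrical multilevel diversity coding and subset entropy inequalities. IEEE Trans. Inform. Theory 60, 2014.

[16] L.-S. Juhn, L.-M. Tseng. Harmonic broadcasting for video-on-demand service. IEEE Trans. Broadcasting 43, 1997.

[17] N. G. de Bruijn. A combinatorial problem. Proc. KNAW 49, 1946.

[18] E. J. McShane. Extension of range of functions. Bull. AMS 40, 1934.

## Appendix A Proofs for Section 4

### A.1 Proof of Lemma 1

(i) By (1), the scores on $S_w(D)\times Q_p$ differ from the reference scores at $(S_wz,b)$ by at most $\delta=C_0\lambda^p$. Take $C_1=4C_0$.

Fix a token, and let $y$ be its $k$-th largest reference score. The $k$-th largest score moves by at most $\delta$. Hence experts with reference score above $y+2\delta$ are always selected, and those below $y-2\delta$ never are. By hypothesis, at most $j+1$ experts remain. A fixed number $i\le k$ of them must be chosen, so the token has at most $2^{\gamma_j}$ choices. Multiply over the tokens.

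(ii) There are boundedly many choices of a token and of experts $e_0,\dots,e_j$. Each choice confines the $j$ differences $b_{e_i}-b_{e_0}$ to intervals of length $O(\lambda^n)$. Fix the level-$n$ intervals of all coordinates other than $e_1,\dots,e_j$. Each of these $j$ coordinates then has $O(1)$ possible intervals, out of at least $\lambda^{p-n}/2$. ∎

### A.2 Proof of Lemma 2

Let $r$ be the total number of patterns. By Lemma 1(i), a word of $W_n$ not counted by $Z_n$ has at most one extension in $W_{n+1}$. Therefore
$$Z_n\le N_n\le1+r\sum_{m<n}Z_m,$$
which gives the first assertion.

If $\zeta(\alpha)<0$, then $\mathbb EZ_n^\alpha$ decays exponentially. Hence $N^*=1+r\sum_mZ_m$ has a finite moment of order $\alpha$. This follows from Minkowski's inequality if $\alpha\ge1$, and from subadditivity of $x^\alpha$ otherwise. Finitely many distinct infinite words have distinct prefixes of some common length, so $\Theta\le N^*$. Thus $\mathbb P(\Theta>L)\lesssim L^{-\alpha}$.

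Suppose $\Theta<\infty$. Shifts of routing words are routing words, so two of the first $\Theta+1$ shifts of any routing word coincide. For $n>\Theta$, the word therefore agrees with a two-sided periodic word $(\sigma_n^*)$.

By (1), the nested compact sets $S_{\sigma^*_{n-m}\cdots\sigma^*_n}(D)$ shrink to a point $x_n^*$ as $m\to\infty$. These points form a periodic sequence, and $\|x_L-x_L^*\|\lesssim\lambda^{L-\Theta}$ for $L\ge\Theta$. The sequence is an orbit, because being allowed is a closed condition. Finally,
$$\mathcal E(L)\lesssim\mathbb P(\Theta>L/2)+\lambda^{L/2}\lesssim L^{-\alpha}.\qquad∎$$

### A.3 Proof of Proposition 3(i)

Call the asserted bound $U_\beta$. It is nonnegative. Fix $0<\varepsilon<1$, and put $p_i=n-\lceil\varepsilon^in\rceil$ for $0\le i<E$.

Let $w$ be counted by $Z_n$. Let $j_i$ be the largest rank of a tie at level $p_i$ among the prefixes of $w$ of length at least $p_i$, including $w$ itself. Then
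$$E-1\ge j_0\ge\dots\ge j_{E-1}\ge1.$$
Hence $j_i=j_{i+1}=j$ for some $i$. Write $p=p_i$ and $p'=p_{i+1}$.

Let $V$ be the set of words of length $n$ that start with a word of $W_p$, and in which every later letter lies in $\Sigma_p(v)$, where the preceding prefix $v$ satisfies $|\Sigma_p(v)|\le r_j$. The set $V$ is determined by $Q_p$, and $|V|\le N_pr_j^{n-p}$. Lemma 1(i) gives $w\in V$.

Let $Y_{ij}$ count the words of $V$ that have a prefix with a tie of rank $j$ at level $p'$. We have shown that $Z_n\le\sum_{i,j}Y_{ij}$. By Lemma 1(ii),
$$\mathbb E[Y_{ij}^\beta\mid Q_p]\le|V|^{\beta-1}\,\mathbb E[Y_{ij}\mid Q_p]\lesssim nN_p^\beta\,r_j^{\beta(n-p)}\lambda^{j(p'-p)}.$$
Now $p'-p\ge(1-\varepsilon)(n-p)-1$ and $\log r_j=\kappa s\gamma_j$. Taking expectations and growth rates gives
$$\zeta(\beta)\le\max_i\big\{(1-\varepsilon^i)u(\beta)+\varepsilon^i(U_\beta+\varepsilon E)\big\}.$$
If $u(\beta)>U_\beta+\varepsilon E$, this contradicts $u\le\max\{0,\zeta\}$. Let $\varepsilon\to0$. ∎

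### A.4 Proof of Proposition 3(ii)

Put $p=\lfloor n/2\rfloor$. A word of $W_n$ consists of two words of $W_p$ and at most one further letter. Lemma 1(ii) gives $\mathbb E[Z_n\mid Q_p]\lesssim N_p^2\lambda^{n/2}$. By the conditional Jensen inequality,
$$\mathbb EZ_n^{\alpha/2}\lesssim\lambda^{\alpha n/4}\,\mathbb EN_p^\alpha.$$
Take logarithms and divide by $\alpha\kappa n/2$. ∎

### A.5 Proof of Proposition 3(iii)

Since $N_{n+1}\le rN_n$, it suffices to consider lengths $\Lambda n$. Put $a=\alpha/\Lambda$. Cut $w\in W_{\Lambda n}$ into segments $w^1,\dots,w^\Lambda$ of length $n$. Call segment $m$ *active* if some prefix $v$ of $w$ satisfies
$$(m-1)n\le|v|<mn,\qquad|\Sigma_{|v|}(v)|>r_{j-1}.$$

**Step 1: Words with an inactive segment.** Given the earlier segments, an inactive segment has at most $r_{j-1}^n$ possibilities. So there are at most $\Lambda N_n^{\Lambda-1}r_{j-1}^n$ such words. The moment of order $a$ of this number is
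$$\lesssim(\mathbb EN_n^\alpha)^{1-1/\Lambda}\,r_{j-1}^{an}.$$
After taking logarithms and dividing by $a\kappa\Lambda n=\alpha\kappa n$, this yields the first term of the maximum.

**Step 2: An entropy formula.** Let $Y$ count the words in which all segments are active. It is a function of $Q_{\Lambda n}$. We may assume $\mathbb EY^a>0$.

Draw a cube of level $\Lambda n$ with probability proportional to $Y^a$. Then draw $w$ uniformly from its $Y$ words. All entropies below, and the expectation $\tilde{\mathbb E}$, refer to this law.

Write $Q^i$ for the ancestor cube of level $in$. Let $d_i$ be the number of cubes of level $in$ in a cube of level $(i-1)n$, and put
$$\Delta_i=\log d_i-H(Q^i\mid Q^{i-1})\ge0.$$
Since $H(w\mid Q^\Lambda)=\tilde{\mathbb E}\log Y$, computing $H(Q^\Lambda)$ gives
$$\log\mathbb EY^a=aH(w\mid Q^\Lambda)-\sum_{i=1}^\Lambda\Delta_i.\tag{2}$$
Moreover, $\Delta_1$ is the relative entropy of $Q^1$ with respect to the uniform law. Jensen's inequality therefore gives
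$$\alpha\,\tilde{\mathbb E}\log N_n-\Delta_1\le\log\mathbb EN_n^\alpha.\tag{3}$$

**Step 3: Each window carries information about the bias.** Let $2\le i<\Lambda$, and let $w^{\mathcal I}$ consist of $i+1$ consecutive segments. Its last segment is active, with a witnessing prefix $v$. The last $in$ letters of $v$ form a word $v'$ inside the window. Given the window, there are at most $n$ candidates for $v'$.

We have $S_v(D)\subset S_{v'}(D)$ and $Q_{|v|}\subset Q_{in}$, so $|\Sigma_{in}(v')|>r_{j-1}$. By Lemma 1(i), $v'$ has a tie of rank $j$ at level $in$. By Lemma 1(ii), the pair $(w^{\mathcal I},Q^{i-1})$ leaves $O(n\lambda^{jn}d_i)$ possibilities for $Q^i$. Hence the conditional mutual information satisfies
$$I(w^{\mathcal I};Q^i\mid Q^{i-1})\ge j\kappa n-\Delta_i-O(\log n).\tag{4}$$

**Step 4: Summation over scales.** Take $w^m$ to be constant for $m\notin[1,\Lambda]$. For a random variable $X$, sum over all integer intervals of length $i$ to define
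$$F_i(X)=\frac1i\sum_{|\mathcal I|=i}H(w^{\mathcal I}\mid X)=\frac1i\sum_{q=0}^{i-1}\sum_{m=1}^\Lambda H(w^m\mid w^{m-q},\dots,w^{m-1},X).$$
The equality is the chain rule. The inner sum is nonincreasing in $q$ and is at least $H(w\mid X)$. Thus
$$H(w\mid X)\le F_{i+1}(X)\le F_i(X).$$

Exactly $\Lambda-i$ intervals of length $i+1$ lie in $[1,\Lambda]$. Apply (4) to these, and nonnegativity of mutual information to the others. With $c_i=(\Lambda-i)/(i+1)$, we obtain
$$F_{i+1}(Q^i)\le F_i(Q^{i-1})-c_i(j\kappa n-\Delta_i)+O(\log n).$$
At the two ends of this chain,
$$F_2(Q^1)\le F_1(Q^1)\le\Lambda\,\tilde{\mathbb E}\log N_n,\qquad H(w\mid Q^\Lambda)\le F_\Lambda(Q^{\Lambda-1}).$$

Sum over $2\le i<\Lambda$ and substitute into (2). Since $ac_i\le1$, every $\Delta_i$ with $i\ge2$ has a nonpositive coefficient and may be dropped. Then (3) gives
$$\log\mathbb EY^a\le\log\mathbb EN_n^\alpha-aj\kappa n\sum_{i=2}^{\Lambda-1}c_i+O(\log n).$$
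Finally,
$$\frac1\Lambda\sum_{i=2}^{\Lambda-1}c_i\ge\sum_{m=3}^{\Lambda}\frac1m-1\ge\ln\Lambda-2.$$
Division by $\alpha\kappa n$ yields the second term of the maximum. ∎

## Appendix B Proof of Theorem 4

Condition (1) holds after an arbitrarily small increase of $\lambda$. The claimed bounds are continuous in $s$, and (i) and (ii) agree at $s=1$. So we may assume (1). By Lemma 2, it suffices to make $\zeta$ negative.

**(i)** Since $\gamma_j\le j$, Proposition 3(i) gives $u(1/s)=0$, and hence $u(1)=0$. Thus $\zeta(1/s)\le0$, and Proposition 3(ii) gives $\zeta(1/2)<0$. Convexity of $\alpha\zeta(\alpha)$ shows that $\zeta<0$ on $[1/2,1/s)$.

**(ii)** Proposition 3 and Lemma 2 give
$$u(1)\le U,\qquad u(\alpha/2)\le\max\{0,u(\alpha)-\tfrac12\}\quad(\alpha\le1).\tag{5}$$
Write $U=m/2+x$, where $m\ge0$ is an integer and $0\le x<1/2$. Then
$$\zeta(2^{-m})\le u(2^{-m})\le x,\qquad\zeta(2^{-m-1})\le x-\tfrac12.$$
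For $\alpha=2^{-m}(1-\theta/2)$ with $0\le\theta\le1$, convexity gives
$$\alpha\zeta(\alpha)\le2^{-m}\big(x-\theta(1+2x)/4\big).$$
This is negative when $\alpha<2^{-m}/(1+2x)$. The last number is at least $e^{-m-2x}=e^{-2U}$.

**(iii)** Let $s$ be large. Put $\Lambda=\lceil\sqrt s\rceil$ and $\theta=\ln\Lambda-2>0$. Let $J\ge1$ attain the maximum that defines $U$. Then $J\le ks\log(J+1)$, so $\ln J=O_k(\ln s)$.

Define
$$y_j=s\gamma_{j-1}+j\Lambda\theta\qquad(1\le j\le J+1).$$
These numbers increase, and $U<y_{J+1}$. Put $j(y)=j$ on $[y_j,y_{j+1})$, and $j(y)=1$ on $[0,y_1)$. If $\alpha\le1$ and $u(\alpha)\le y$ with $y_1\le y<y_{J+1}$, Proposition 3(iii) gives
$$u(\alpha/\Lambda)\le y-j(y)\theta.$$
The right side is nonnegative.

Start from $(\alpha,y)=(1,U)$ and repeat this step until $y<y_1$. Since $j(\cdot)$ is nondecreasing, each step crosses an interval on which $\int dy/j(y)\ge\theta$. The number $\nu$ of steps therefore satisfies
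$$\nu\theta\le y_1+\sum_{j=1}^J\frac{y_{j+1}-y_j}{j}\le c_{k,E}\,s+\Lambda\theta(2+\ln J).$$
At the end, $u(\Lambda^{-\nu})<\Lambda\theta$. By (5) and Proposition 3(ii), at most $2\Lambda\theta+1$ further halvings produce an $\alpha$ with $\zeta(\alpha)<0$. For this $\alpha$,
$$\ln\frac1\alpha\le\nu\ln\Lambda+2\Lambda\theta+1\le c_{k,E}\,s+O_k\Big(\frac s{\ln s}\Big).\qquad∎$$

## Appendix C Proof of Theorem 5

**Step 1: The experts.** Only two experts, labelled $0$ and $1$, will matter. Their scores before the bias are $0$ and $v_a(x)\in[0,1]$. Give $k-1$ other experts the constant score $3$, and the rest the score $-3$. These others do not affect the state. With $t=b_0-b_1$, token $a$ selects expert $1$ if $t<v_a(x)$, and expert $0$ if $t>v_a(x)$. Each layer thus writes a letter of $\{0,1\}^M$.

Choose $d$ with $\lambda^d\le1/3$, and let $P$ be the cyclic shift of coordinates on Euclidean $\mathbb R^d$. Expert $\epsilon\in\{0,1\}$ acts on a token by $y\mapsto\lambda Py+\epsilon e_1$. Let $D$ be the product of $M$ closed balls of radius $1/(1-\lambda)$ about the origin.

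A *past* is a left-infinite word $\omega=\cdots\omega_{-2}\omega_{-1}$. It defines the state $\pi(\omega)$ whose token $a$ is
$$\sum_{i\ge0}\lambda^i\omega_{-1-i,a}P^ie_1.$$
Applying a layer appends its letter to the past. If the longest common suffix of two pasts has length $m$, then
$$\|\pi(\omega)-\pi(\omega')\|\ge\lambda^m\Big(1-\frac{\lambda^d}{1-\lambda^d}\Big)\ge\frac{\lambda^m}2.\tag{6}$$
To see this, look at coordinate $P^me_1$ of a token where the next letters differ.

**Step 2: Frames.** Fix integers $q\ge4$ and $1\le A\le B$, and a real $\eta>0$, such that
$$\eta+\kappa\sum_{g=A+1}^B\frac1g<M\Big(1-\frac3q\Big).\tag{7}$$
Put $\tau_h=\lambda^{(A+2)qh}$ and $I_h=(\tau_h,\tau_{h-1})$. We prescribe the routing for $t\in I_h$, for all sufficiently large $h>q$. Identify $I_h$ affinely with $(0,1)$, discard the dyadic rationals, and let $t_1,t_2,\dots$ be the binary digits of $t$.

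The routing word consists of frames $f=1,2,\dots$, each of length $\ell=qh$. In the first $h$ layers of a frame, called the *marker*, token 1 writes $1$ and the other tokens write $0$. All tokens write $0$ in layer $h+1$ and in each later layer whose index is a multiple of $q$. At least $M(1-3/q)\ell$ bits remain free. The only runs of at least $q$ ones written by token 1 are the markers.

Put $p=\lceil\kappa\ell\rceil$, $K=(B-A)p$ and $K_f=\min\{f-1,K\}$. Split the digits $t_1,\dots,t_K$ into consecutive groups of $p$, numbered $g=A+1,\dots,B$. Cut group $g$ into $g$ pieces, each of at most $\lceil p/g\rceil$ digits.

Let $R=(2^{\lfloor\eta\ell\rfloor}-1)^B$. A de Bruijn sequence [17] provides nonzero strings $y_1,\dots,y_R$, each of $\lfloor\eta\ell\rfloor$ bits, such that all runs of $B$ consecutive strings are distinct. Put $y_f=0$ for $f>R$. Any $B$ consecutive strings then determine the next one.

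The free bits of frame $f$ hold the following, in fixed positions:

- a header giving $K_f$ and $f\bmod B!$;
- for each $g$, piece $f\bmod g$ of group $g$, with digits of index above $K_f$ replaced by $0$;
- a query bit, equal to $1-t_f$ if $f\le K$ and to $0$ otherwise;
- the counter string $y_f$.

Unused bits are $0$. The header takes $O(\log\ell)$ bits, so everything fits for large $h$ by (7).

The initial past consists of zeros followed by the first $q$ layers of a marker. It depends on neither $h$ nor $t$.

**Step 3: The scores.** Call a prescribed past a *marker past* if token 1 ends in a run of exactly $i\ge q$ ones. There we set $v_1=\tau_i$, and $v_a=0$ for $a>1$. For $t\in I_h$, this rule extends the marker to length exactly $h$ and then writes the zero layer.

Call every other prescribed past *ordinary*. Suppose that its next layer belongs to frame $f$. Let $J_f\subset\overline{I_h}$ be the closed dyadic interval determined by $t_1,\dots,t_{K_f}$. To write $1$, take $v_a$ to be the right endpoint of $J_f$. To write $0$, take the left endpoint. For a query bit with $f\le K$, take the midpoint.

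These scores produce the prescribed bits without ties. At an ordinary past they depend only on
$$h,\quad\text{the position in the frame},\quad K_f,\quad f\bmod B!,\quad y_f,\quad t_1,\dots,t_{K_f}.\tag{8}$$

**Step 4: The scores are Lipschitz.** We claim that if two prescribed pasts share a suffix of length $m$, then their score vectors satisfy
$$|v-v'|\lesssim\lambda^m,\tag{9}$$
with a constant independent of $h$, $t$ and the depth.

We may assume $m\ge q$. Then both pasts are marker pasts, or both are ordinary. In the first case, the run lengths are equal or are both at least $m$. Hence $|v-v'|\le\tau_m\le\lambda^m$.

Let both be ordinary, with scales $h\le h'$, and put $\ell=qh$. If $m\le(A+2)\ell$, then all scores lie in $[0,\tau_{h-1}]$, and $\tau_{h-1}\lesssim\lambda^m$.

Otherwise the common suffix contains the most recent complete marker and the zeros on both sides of it. So $h=h'$, and the positions in the current frames $f,f'$ agree. Define $g>A$ by $(g+1)\ell<m\le(g+2)\ell$.

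If one past has fewer than $g$ complete frames, the suffix includes a blank stretch of length $\ell$ before its first frame. The two pasts then coincide. Their query bits show that the data (8) agree, so $v=v'$.

In the remaining case the pasts share their last $g$ complete frames. The headers give $K_f=K_{f'}$ and $f\equiv f'\pmod{B!}$. These frames also determine every digit $t_i$ with
$$i\le\min\{K_f,\ (g-A)p\}.$$
Indeed, suppose that $i$ is at most the count in the first shared header. Its group has number at most $g$, so $t_i$ appears in one of the pieces. Otherwise some shared frame has count $i-1$, and its query bit gives $t_i$. There are now three cases.

1. If $g\ge B$, all digits up to $K_f$ agree, and $y_f=y_{f'}$. The data (8) agree.
2. If $g<B$ and $K_f<(g-A)p$, then $K_f<K$, so $f=f'$. Again the data (8) agree.
3. Otherwise $J_f$ and $J_{f'}$ lie in one interval of length at most $\tau_{h-1}2^{-(g-A)p}\lesssim\lambda^{(g+2)\ell}\le\lambda^m$.

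This proves (9). By (6), each $v_a$ is a well-defined Lipschitz function on the prescribed states. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. Extend $v_a$ to $D$ and truncate it to $[0,1]$. By induction on the depth, the orbit of the initial state has the prescribed routing.

**Step 5: The error.** After frame $\max\{R,K\}$, the routing is periodic and all counter strings are zero. Let $\Omega$ be the union of the resulting limit cycles, over all prescribed $h$ and $t$. The loss $\psi(x)=\operatorname{dist}(x,\Omega)$ is $1$-Lipschitz and vanishes on these cycles.

Given a large $L$, choose the least $h$ with $R\ge L$. Then $B\eta\ell=(1+o(1))\log L$, and in particular $L\ge2\ell$. For $t\in I_h$, the last $2\ell$ letters at depth $L$ contain a whole frame with a nonzero counter string, together with the zero layer before it. No limiting past shares this suffix, because a marker fixes both the scale and the position of the counter. By (6),
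$$\|x_L-x_L^*\|\ge\psi(x_L)\ge\lambda^{2\ell}/2.$$
The density of $t$ is at least $1/2$ near $0$, so $\mathbb P(t\in I_h)\gtrsim\lambda^{(A+2)\ell}$. Therefore
$$\mathcal E(L)\gtrsim\lambda^{(A+4)\ell}=L^{-(A+4)\kappa/(B\eta)+o(1)}.$$
The same bound holds for the mean loss excess $\mathbb E\big(\psi(x_L)-\psi(x_L^*)\big)_+$.

Finally, put $\rho=\max\{1,e^{s-1}\}$ and $B=\lfloor\rho A\rfloor$. The sum in (7) is at most $\ln\rho$. Let $A,q\to\infty$ and $\eta\uparrow\kappa(s-\ln\rho)$, subject to (7). The exponent $(A+4)\kappa/(B\eta)$ tends to
$$\frac1{\rho(s-\ln\rho)}=\alpha_1.$$
Fixing parameters for which it is below $\alpha_1+\varepsilon$ completes the proof. ∎
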